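# Nearly Instance-Optimal Adaptation to Misspecification in Contextual Bandits with Offline Regression Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a $K$-armed contextual bandit uses a reward model whose mean squared misspecification is an unknown number $B$. The best available guarantees then lose order $\sqrt{KB}$ per round. This is unavoidable in the worst case, but it can be far from the truth on a given problem. We define an explicit function $\Phi(B)\le 2\sqrt{KB}$ of the distribution of reward gaps, and show that it determines the loss up to one factor of $\log K$. Our algorithm uses an offline regression oracle and knows neither $B$ nor the gaps. It loses $O(\min\{\sqrt{KB},\Phi(B\log K)\})$ per round, plus the usual estimation term up to logarithmic factors. Conversely, for every gap distribution, every algorithm can be made to lose $\Omega(\Phi(B))$ per round, and for some distributions the factor $\log K$ is necessary. We also show that the asymptotic worst-case loss is exactly $\sqrt{(K-1)B}$ when $B\le (K-1)/K^2$.

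## 1 Introduction

A contextual bandit repeatedly sees a context, chooses one of $K$ arms, and observes the reward of that arm alone. A convenient way to build one is to fit a regression model to past rewards and randomize around its recommendations. Fitted models are rarely exactly right, so it matters how much reward a wrong model costs.

Krishnamurthy, Hadad and Athey (2021), henceforth KHA, settled the worst-case order of this cost. Suppose regression on $n$ samples has mean squared error at most $B+\xi(n)$, where $\xi$ is known and $B$ is not. For the usual rates $\xi$, their algorithm Safe-FALCON has regret

$$O\big(T\sqrt{KB}+T\sqrt{K\xi(T)}\big).$$

The first term grows linearly in $T$, so it dominates any long experiment.

Two examples suggest that this term is often too large. In the first, the best arm at each context leads by $1/2$. Concealing that arm among the others costs about $1/K$ in squared error. A model can therefore do so on only about a $KB$ fraction of contexts. In the second, the means at each context are evenly spaced in $[0,1]$. Concealing the best arm is now harmless. To cause a loss of $\theta$, a model must conceal $K\theta$ arms, and this costs about $\theta^2$. One would hope to lose $KB$ per round in the first example and $\sqrt B$ in the second. The existing bound is $\sqrt{KB}$ for both, and it is vacuous once $K\ge 1/B$.

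We give one algorithm, Rank-FALCON, that meets both hopes up to a logarithm, and does the same for every gap distribution. Its misspecification term is $T\,\Phi(B\log K)$, where $\Phi$ is defined in Section 2. Some values are as follows.

| Gaps | Order of the bound on $\Phi(B)$ |
|---|---|
| Arbitrary | $\sqrt{KB}$ |
| $s$ optimal arms, all others worse by at least $\Delta$ | $KB/(s\Delta)$ |
| Margin condition with exponent $\alpha$ | $(KB)^{(1+\alpha)/(2+\alpha)}$ |
| $i$-th gap equal to $((i-1)/K)^{1/\beta}$ | $B^{1/\max(2,\beta)}$ |

The new bound multiplies the estimation term by $\log^2K\log T$. The same run also satisfies the Safe-FALCON bound above with no extra logarithm (Theorem 1).

Our lower bound (Theorem 2) holds separately for each gap distribution and applies to all algorithms. The lower bound of KHA concerns one reward pattern and a restricted family of algorithms.

The main obstacle is that the oracle is trusted only on sampling rules built from a single fitted model. We cannot keep a shrinking list of surviving arms across fits. Moreover, bias does not average out, and each fit may put its errors where the previous fit sampled least. We sample arms according to their estimated ranks and use a logarithmic potential to show that such moving errors cannot corrupt the ranking for long.

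### 1.1 Related work

Inverse gap weighting is due to Abe and Long (1999). It was extended to online regression oracles by Foster and Rakhlin (2020), and to offline oracles by Simchi-Levi and Xu (2022). Foster et al. (2020) adapt to unknown average misspecification with an online oracle, and KHA do so with an offline oracle. Both obtain the worst-case square-root term. We take from KHA the definition of $B$, the monitoring of cumulative reward, and the fallback to the policy with the best lower confidence bound.

Later work treats model selection (Krishnamurthy et al., 2024), instance-dependent simple regret (Krishnamurthy et al., 2023), and large action spaces under uniform misspecification (Qin and Zhang, 2026). Like Qin and Zhang, and Attias et al. (2026), we argue at one context and then average. To our knowledge, no earlier work characterizes the cost of average misspecification for each gap distribution.

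For linear models, a uniform error well below the gap causes no linear regret (Lattimore et al., 2020; Zhang et al., 2023). Errors proportional to the gaps have also been studied (Liu et al., 2024). An average error behaves differently, since it may be large on a few contexts. For general classes, gaps alone do not improve the estimation term (Foster et al., 2021).

Several ingredients come from non-contextual pure exploration. Sampling in inverse proportion to estimated rank was proposed by Abbasi-Yadkori et al. (2018). The ratio in (2) below is a variant of the complexity of finding a good arm (Katz-Samuels and Jamieson, 2020; Zhao et al., 2023). A necessary factor of $\log K$ also appears in Carpentier and Locatelli (2016). The last two exponents in the table are familiar from plug-in classification (Audibert and Tsybakov, 2007) and from bandits with infinitely many arms (Carpentier and Valko, 2015).

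## 2 Theory

**Basic notation.** There are $K\ge2$ arms, and $L=\lceil\log_2K\rceil$. The pairs $(x_t,r_t)$, with $r_t\in[0,1]^K$, are i.i.d. The learner sees $x_t$, picks $a_t$, and observes $r_t(a_t)$. Let $f^*(x)=\mathbb E[r_t\mid x_t=x]\in[0,1]^K$, and let $\pi^*(x)$ be an arm maximizing $f^*(x,\cdot)$. The regret is

$$R_T=\sum_{t=1}^T\big(r_t(\pi^*(x_t))-r_t(a_t)\big).$$

A kernel $p$ assigns a distribution over arms to each context. We write $R(p)$ for its expected reward, $R^*=R(\pi^*)$, and $\operatorname{Reg}(p)=R^*-R(p)$. The letter $C$ denotes a universal constant that may change between occurrences.

**Misspecification.** Let $\mathcal F$ be a class of models $f:\mathcal X\to[0,1]^K$. Let $\mathcal K(\mathcal F)$ be the set of kernels that depend on $x$ only through $f(x)$, for a single $f\in\mathcal F$. Following KHA, the squared misspecification of $\mathcal F$ is

$$\sup_{p\in\mathcal K(\mathcal F)}\ \inf_{f\in\mathcal F}\ \mathbb E_x\mathbb E_{a\sim p(\cdot|x)}\big(f(x,a)-f^*(x,a)\big)^2. \tag{1}$$

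**The price of misspecification.** For $\mu\in[0,1]^K$, let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. Sort the gaps as $0=\Delta_{(1)}\le\dots\le\Delta_{(K)}$. For $\eta>0$, call a pair of positive integers $(k,i)$ with $2k\le i\le K$ *$\eta$-cheap* if

$$\frac{k\,\Delta_{(i)}^2}{i}\le\eta\,\Delta_{(k+1)}. \tag{2}$$

Informally, the left side is the squared error needed to conceal the best $k$ arms among the best $i$, and $\Delta_{(k+1)}$ is the resulting loss.

Let $h_\eta(\mu)$ be the largest $\Delta_{(k+1)}$ over $\eta$-cheap pairs, or zero if there are none. Let $\bar\Delta_\eta(\mu)$ be the average of $\Delta_a$ over the arms with $\Delta_a\le\eta$. Define

$$\psi_\eta=\max\{h_\eta,\bar\Delta_\eta\},\qquad \Psi(\eta)=\mathbb E_x\,\psi_\eta(f^*(x)),\qquad \Phi(B)=\inf_{\eta>0}\Big\{\Psi(\eta)+\frac B\eta\Big\}.$$

These functions depend only on the law of the sorted gaps. Both $\Psi$ and $\Phi$ are nondecreasing, and $\Phi(cB)\le c\,\Phi(B)$ for $c\ge1$. By (2), $\psi_\eta\le K\eta$, so $\Phi(B)\le2\sqrt{KB}$.

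### 2.1 Regression oracle

The oracle takes samples $(x,a,r(a))$ and returns a model in $\mathcal F$. Its estimation error on $n$ samples, at failure probability $\zeta$, is described by a known rate $\xi(n,\zeta)$. We take this rate to satisfy

$$n\,\xi(n,\zeta)\ge\ln(1/\zeta),\qquad n\,\xi(n,\zeta)\text{ is nondecreasing in }n\text{ and nonincreasing in }\zeta. \tag{3}$$

The first condition is from KHA, and the second replaces their monotonicity condition. Squared errors are at most one, so any rate may be replaced by

$$\frac1n\max\Big\{\ln\frac1\zeta,\ \sup_{k\le n,\ \zeta'\ge\zeta}k\min\{1,\xi(k,\zeta')\}\Big\},$$

which satisfies (3). The standard rates considered by KHA are proportional to $\ln^{a}(n)\ln(1/\zeta)/n^{b}$, with $a\ge0$ and $0<b\le1$. For these, the replacement affects only constants.

### 2.2 Algorithm

Rank-FALCON runs in epochs $m=1,2,\dots$, with parameters

$$n=2^{m-1},\qquad \zeta=\frac{\delta}{(m+3)^5},\qquad \rho=\sqrt{K\xi(n,\zeta)},\qquad Q=(2L+1)(m+2).$$

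We add the subscript $m$ when needed. The algorithm stores a *safe kernel*, initially uniform, and a lower confidence bound $l$ on its value, initially zero.

**Exploration kernels.** Given $g\in[0,1]^K$, let $\hat\Delta_a=\max_b g_b-g_a$. Let $\operatorname{rk}_g(a)$ be the rank of $a$ in decreasing order of $g$, with ties broken by index. For a width $W>0$, the *window* of $g$ is $\{a:\hat\Delta_a\le W\}$. The distribution $P_W(g)$ gives arm $a$ the mass

$$\frac{W}{2K(W+\hat\Delta_a)}+\frac{\mathbb I\{\hat\Delta_a\le W\}}{4L\operatorname{rk}_g(a)}, \tag{4}$$

and adds the remaining mass to the arm of rank one. Each term in (4) sums to at most $1/2$ over the arms. For a model $f$, the kernel $P_W(f)$ plays $P_W(f(x))$ at context $x$.

**Candidates.** The following rule turns vectors $g^0,\dots,g^{2L}$ and a width $W$ into a distribution $q$ over arms. Put $\eta=W/(2K)$. Let $i_{\max}$ be the smallest window size among $g^L,\dots,g^{2L-1}$. For $1\le i\le i_{\max}$, form the pool

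$$\mathcal P_i=\{(j,a):L<j\le2L,\ \operatorname{rk}_{g^{j-1}}(a)\le i\},\qquad|\mathcal P_i|=Li.$$

Give the pair $(j,a)$ the score $g^j_a$. Let $\mathcal S_i$ consist of the $\lceil Li/2\rceil$ pairs with the highest scores, and let $v_i$ be the lowest score in $\mathcal S_i$. Let $\hat\imath$ be the largest $i$ such that

$$v_i\ge\max_{i'}v_{i'}-10\eta.$$

Then $q$ plays the arm of a uniformly random pair in $\mathcal S_{\hat\imath}$. Applied at each context to $2L+1$ models, this rule defines their *candidate kernel*.

**Trials.** Exploration and evaluation both use the following routine.

> **Trial$(p,W)$.** Let $N=\big\lceil n\frac\rho W\max\{\frac\rho W,\frac1Q\}\big\rceil$.
>
> 1. Play $p$ for $N$ rounds. Abort as soon as the sum of $l-r_t(a_t)$ over this trial exceeds $200NW$.
> 2. If the trial was not aborted, let $\bar r$ be its average reward. If $\bar r-W>l$, set $l=\bar r-W$ and make $p$ the safe kernel.

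> **Rank-FALCON, epoch $m$.**
>
> 1. If $\rho>1$, go to line 3. Otherwise set $\hat f\equiv0$.
> 2. Run one *stage* for each $W=4K,2K,K,\dots$ with $W\ge\rho$. A stage is *wide* if $W\ge Q\rho$.
>    - A wide stage makes $2L$ *steps*, and any other stage makes one.
>    - A step runs Trial$(P_W(\hat f),W)$. If this trial aborts, go to line 3. Otherwise replace $\hat f$ by the oracle's fit to the data of this trial.
>    - A wide stage ends with Trial$(q,Q\rho)$. Here $q$ is the candidate kernel of the stage's initial model and its $2L$ fits.
> 3. Play the safe kernel for $n$ rounds.

Data from candidate kernels never reach the oracle, so every fit is made under a kernel in $\mathcal K(\mathcal F)$. By time $T$ the algorithm makes $O(L\log^2(2T))$ oracle calls. A round needs at most $L+1$ model evaluations and $\operatorname{poly}(K)$ arithmetic.

### 2.3 Understanding Rank-FALCON

This subsection is informal. Proofs are in the appendix.

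The first term of (4) is inverse gap weighting. While $W\ge\sqrt{KB}$, it keeps the regret of exploration at $O(W)$ per round. At contexts with small error, it also keeps the good arms inside the window.

The second term separates arms within the window. Suppose $k$ arms have gap at most $\theta$, and concealing them is not cheap. Then at most $As^2$ arms have gap at most $s$, where $A=k/(\eta\theta)$. An arm with gap $s$ and roughly the correct rank is therefore sampled with probability at least of order $1/(LAs^2)$. Misjudging it by $s$ costs order $1/(LA)$ in squared error, whatever $s$ is.

An arm that is already badly ranked is cheaper to misjudge. Our potential charges this saving to the earlier fits that moved it. The candidate then has regret of order $\Psi(36\eta)+LB/\eta$, plus estimation error, and the stages try all relevant values of $\eta$.

Finally, a wide trial is cheap because it is short: its length is proportional to $1/W$. The sensitivity of the candidate to regression error is also proportional to $1/W$. The two effects cancel, so all wide stages have the same estimation error.

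### 2.4 Main result

We use the oracle condition of KHA, with the rate normalized as in Section 2.1.

**Assumption 1.** There are an unknown $B\ge0$ and a known rate $\xi$ satisfying (3) with the following property. For every $p\in\mathcal K(\mathcal F)$, $n\ge1$ and $\zeta\in(0,1)$, the fit $\hat f$ to $n$ i.i.d. samples collected under $p$ satisfies

$$\mathbb E_x\mathbb E_{a\sim p(\cdot|x)}\big(\hat f(x,a)-f^*(x,a)\big)^2\le B+\xi(n,\zeta)$$

with probability at least $1-\zeta$.

If $\xi$ bounds the oracle's excess risk over $\mathcal F$, one may take $B$ to be (1).

**Theorem 1 (Main result).** *Let Assumption 1 hold. Fix $T\ge1$ and $\delta\in(0,1)$, and put $\xi_T=\xi\big(T,\delta/(4+\log_2T)^5\big)$. With probability at least $1-\delta$, Rank-FALCON satisfies*

$$R_T\le CT\,\min\Big\{\sqrt{KB}+\sqrt{K\xi_T},\ \ \Phi(LB)+L^2\log_2(2T)\sqrt{K\xi_T}\Big\}.$$

*The algorithm does not use $T$, $B$ or $\Phi$.*

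For standard rates, the first entry of the minimum is the guarantee of KHA. The second entry is the improvement. The next corollary evaluates it.

**Corollary 1.** *For $0\le B\le1$, the function $\Phi$ in Theorem 1 satisfies the following.*

*(a) If at every context at least $s$ arms are optimal and every positive gap is at least $\Delta$, then $\Phi(B)\le KB/(s\Delta)$.*

*(b) If $\Pr_x(\text{some gap lies in }(0,u])\le(u/\Delta)^\alpha$ for all $u>0$, then $\Phi(B)\le2\Delta\,(KB/\Delta^2)^{(1+\alpha)/(2+\alpha)}$.*

*(c) If $\Delta_{(i)}=((i-1)/K)^{1/\beta}$ at every context, for some $\beta>0$, then $\Phi(B)\le3B^{1/\max(2,\beta)}$.*

### 2.5 Lower bound

Let $\nu$ be a law of sorted mean-reward vectors. Say that a loss $r$ is *unavoidable for $(\nu,B)$* if for every $T$ there is a family of noiseless instances such that:

- The instances share a context distribution and a one-element class $\mathcal F$, both known to the learner.
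- In each instance, the sorted vector $f^*(x)$ has law $\nu$, and (1) is at most $B$.
- Every algorithm has $\mathbb E R_T\ge r(T-1)$ on at least one instance.

On these instances Assumption 1 holds with any rate satisfying (3).

**Theorem 2 (Lower bound).** *Let $K\ge2$.*

*(a) For every $\nu$ and $B>0$, the loss $\Phi(B)/144$ is unavoidable.*

*(b) There are $\nu$ and $B$, with $\Phi(B)>0$, for which the loss $(\ln K)\,\Phi(B)/9$ is unavoidable.*

*(c) For every $B\le(K-1)/K^2$, there is a $\nu$ for which the loss $\sqrt{(K-1)B}$ is unavoidable.*

By (a), the misspecification term of Theorem 1 is within $O(\log K)$ of the best guarantee available to a learner who is told $\nu$ and $B$. By (b), the factor $L$ in $\Phi(LB)$ cannot be replaced by $o(\log K)$. Part (c) uses the reward pattern of KHA and removes their restriction on algorithms.

### 2.6 Improving the worst-case constant

A small addition makes the worst-case constant exact. In every epoch with $Q\rho\le1$, do the following just before line 3. Run Trial$(\text{uniform},1)$ and fit a model $\tilde f$ to its data. Then run Trial$(q_\lambda,Q\rho)$ for $\lambda=1/m,2/m,\dots,1$, where $q_\lambda(\cdot|x)$ maximizes

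$$\langle q,\tilde f(x)\rangle-\lambda\|q\|_2^2$$

over distributions $q$. This is the sparsemax map of Martins and Astudillo (2016).

**Theorem 3.** *The modified algorithm satisfies Theorem 1. If $\xi_T\log^2T\to0$, then on the same event*

$$R_T\le\big(\sqrt{(K-1)B}+o(1)\big)T,$$

*where the $o(1)$ term depends only on $T$, $K$, $\xi$ and $\delta$.*

This matches Theorem 2(c), including the constant.

## 3 Discussion

The reward lost to a wrong model is governed by how cheaply the model can conceal the good arms. An offline regression oracle suffices to attain this price within a factor of $O(\log K)$, for all gap distributions at once.

Two questions remain open. We do not know whether the factor $L^2\log T$ on the estimation term of the instance-dependent bound is necessary. Also, Theorem 2(b) shows that $\Phi$ cannot describe every instance up to constants, but a finer functional might.

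## A Outline

Appendix B proves Theorems 1 and 3, and its main step is Lemma 5. Appendix C proves Theorem 2. Appendix D proves Corollary 1.

### A.1 Preliminaries

For the upper bounds we may assume $B\le1$, since squared errors are at most one.

In every epoch, (3) gives $n\rho^2\ge K\ln(1/\zeta)\ge K$. If $\rho\le1$, it follows that $K\le n$ and $K/\rho\le n$. Such an epoch has at most $m+2$ stages, and hence at most $Q$ trials. Moreover $L\le m-1$, so

$$Q\le2(m+1)^2\le C\sqrt n\le Cn\rho. \tag{5}$$

Every trial has $W\ge\rho$, and hence $N\le n$. By (3), $K\xi(N,\zeta)\le n\rho^2/N$. The definition of $N$ now gives

$$NW^2\ge n\rho^2\ge2\ln(1/\zeta),\qquad \frac{K(B+\xi(N,\zeta))}{W}\le u(W):=\frac{KB}W+\min\{W,Q\rho\}. \tag{6}$$

Note that $u(W)\le2u(W/2)$.

## B Proof for upper bound

### B.1 High probability events

Let $\mathcal W$ be the event that the following hold in every epoch.

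1. In each Trial$(p,W)$, all partial sums of $r_t(a_t)-R(p)$ have absolute value at most $NW$.
2. In line 3, the corresponding partial sums for the safe kernel have absolute value at most $n\rho$.
3. Each fit has mean squared error at most $B+\xi(N,\zeta)$ under the kernel of its trial.

**Lemma 1.** *The event $\mathcal W$ has probability at least $1-\delta/2$.*

*Proof.* Condition on the past at the start of a trial. Imagine drawing all $N$ samples, and in a step also fitting them, even if the trial aborts. These samples are i.i.d. By Hoeffding's maximal inequality and (6), item 1 fails with probability at most $2e^{-2NW^2}\le2\zeta^4\le\zeta$. The same argument covers item 2. Item 3 fails with probability at most $\zeta$ by Assumption 1.

Epoch $m$ has at most $4(m+3)^2$ such events, even with the $m+1$ extra trials of Section 2.6. Finally, $\sum_{m\ge1}4(m+3)^{-3}<1/2$. ∎

**Lemma 2.** *On $\mathcal W$, the number $l$ never exceeds the value of the safe kernel. Trial$(p,W)$ does not abort if $\operatorname{Reg}(p)\le199W$. After any trial, $R^*-l\le\operatorname{Reg}(p)+2W$.*

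*Proof.* A completed trial has $R(p)-2W\le\bar r-W\le R(p)$. This gives the first claim, and the last claim for completed trials. An abort after $t\le N$ rounds implies $t(l-R(p))>199NW$. In that case $R^*\ge l>R(p)+199W$, which gives the rest. ∎

### B.2 Adapting inverse gap weighting

This subsection is a pointwise form of the induction of Simchi-Levi and Xu. Fix a context with mean vector $\mu$, and define

$$d(g)=\max_a\big(|g_a-\mu_a|-\Delta_a/8\big)\ge0.$$

Then $|\max_ag_a-\mu^*|\le d(g)$. Hence the estimated gaps of $g$ satisfy

$$\tfrac78\Delta_a-2d(g)\le\hat\Delta_a\le\tfrac98\Delta_a+2d(g). \tag{7}$$

**Lemma 3.** *Let $g,g'\in[0,1]^K$, $p=P_W(g)$, and $e=\sum_ap_a(g'_a-\mu_a)^2$. Then*

$$\sum_ap_a\Delta_a\le\tfrac87\big(W+2d(g)\big),\qquad d(g')\le\frac{d(g)}{16}+\frac W{32}+\frac{16Ke}W.$$

*Proof.* Each term of (4) contributes at most $W/2$ to $\sum_ap_a\hat\Delta_a$, so (7) gives the first claim. The first term of (4) and the AM–GM inequality give

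$$|g'_a-\mu_a|\le\sqrt{\frac{2Ke}W(W+\hat\Delta_a)}\le\frac{16Ke}W+\frac{W+\hat\Delta_a}{32}.$$

The second claim follows from the upper bound in (7). ∎

For a completed step with kernel $p$ and new fit $\hat f$, write

$$e(x)=\sum_ap(a|x)\big(\hat f(x,a)-f^*(x,a)\big)^2.$$

Define a function $z$ on contexts as follows. It is zero at the start of each epoch. After a completed step of width $W$, it becomes $z/16+16Ke/W$.

**Lemma 4.** *On $\mathcal W$, at the start and end of each step of width $W$,*

$$d(\hat f(x))\le W/8+z(x)\ \text{ for all }x,\qquad\mathbb E_xz(x)\le40u(W).$$

*If $\rho\le1$, every stage with $W\ge\max\{\rho,\sqrt{KB}\}$ is reached and completes all its steps. The kernels of those steps have regret at most $185W$.*

*Proof.* Initially $d(0)\le1\le4K/8$ and $z=0$. Suppose both inequalities hold before a completed step. By Lemma 3 and (6), afterwards

$$d(\hat f(x))\le\frac W{128}+\frac W{32}+z(x)\le\frac W{16}+z(x),\qquad\mathbb E_xz(x)\le18.5\,u(W).$$

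These imply both inequalities for the widths $W$ and $W/2$.

If $W\ge\sqrt{KB}$, then $u(W)\le2W$. By Lemma 3, the kernel of the step has regret at most $\frac87(W+W/4+160W)\le185W$. By Lemma 2, its trial does not abort. ∎

### B.3 The regret of a candidate

The next lemma is deterministic and concerns a single context.

**Lemma 5.** *Let $\eta=W/(2K)$ and $g^0,\dots,g^{2L}\in[0,1]^K$. Put $e_j=\sum_aP_W(g^{j-1})_a(g^j_a-\mu_a)^2$. Suppose that $\mathcal E$ satisfies*

$$\sum_{j=1}^{2L}e_j\le\eta\mathcal E,\qquad d(g^j)\le W/8+8\mathcal E\quad(0\le j\le2L).$$

*Then the candidate $q$ satisfies $\sum_aq_a\Delta_a\le C\big(\psi_{36\eta}(\mu)+\mathcal E\big)$.*

*Proof.* Set

$$\theta=\max\{2\eta,\ h_\eta(\mu),\ 2^{14}\mathcal E\}.$$

Whenever $\theta>2\eta$, it suffices to bound the regret by $C\theta$.

Every arm played by $q$ lies in the window of some $g^j$. By (7), its gap is at most $2W+19\mathcal E$. Since $2\eta\le W/2$, this settles the case $\theta>W/2$.

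Assume from now on that $\theta\le W/2$. Then $d(g^j)\le3W/16$ for all $j$. By (7) and the definition of $d$, for all $j$,

$$\Delta_a\le W/2\ \Rightarrow\ a\text{ is in the window of }g^j,\qquad\quad\Delta_a>W/2\ \Rightarrow\ |g^j_a-\mu_a|\le\Delta_a/2. \tag{8}$$

*Step 1: counting good arms.* Let $M(s)=|\{a:\Delta_a\le s\}|$, $k=M(\theta)$ and $A=k/(\eta\theta)$. Note that $A\theta^2\ge2k$. We claim that

$$M(s)\le As^2\quad\text{for all }s\ge\theta. \tag{9}$$

Let $i=M(s)$. If $i\le2k$, the claim is immediate. Otherwise $\Delta_{(k+1)}>\theta\ge h_\eta$, so $(k,i)$ is not $\eta$-cheap. Thus $ks^2/i\ge k\Delta_{(i)}^2/i>\eta\theta$, which proves (9).

*Step 2: counting misjudged arms.* Define

$$b_{j,a}=\max\{\Delta_a,\ \theta,\ 2^{L-j}\theta\},\qquad Y_{j,a}=\max\Big\{1,\frac{4(g^j_a-\mu_a)^2}{b_{j,a}^2}\Big\}\ \ (j\ge1),\qquad Y_{0,a}=1.$$

Let $X_j=\{a:Y_{j,a}>1\}$ be the set of arms misjudged by $g^j$. We claim that

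$$\operatorname{rk}_{g^j}(a)\le9Ab_{j,a}^2Y_{j,a}+|X_j|. \tag{10}$$

For $j=0$, this holds because $Ab_{0,a}^2\ge4^L\ge K$. For $j\ge1$, put $y=b_{j,a}\sqrt{Y_{j,a}}$, so that $g^j_a\ge\mu^*-3y/2$. An arm $c\notin X_j$ with $\Delta_c>3y$ has $b_{j,c}=\Delta_c$, and therefore

$$g^j_c\le\mu^*-\Delta_c/2<\mu^*-3y/2.$$

So the rank of $a$ is at most $M(3y)+|X_j|$, and (9) gives (10).

Let $U_{j,a}=\max\{1,|X_j|/(9Ab_{j,a}^2)\}$. The right side of (10) is at most $18Ab_{j,a}^2Y_{j,a}U_{j,a}$.

Now take $a\in X_{j+1}$. By (8), it lies in the window of $g^j$. We use the second term of (4), the inequality $b_{j+1,a}\ge b_{j,a}/2$, and $t\ge1+\ln t$ to obtain

$$1152\,LA\;P_W(g^j)_a\,(g^{j+1}_a-\mu_a)^2\ \ge\ \frac{Y_{j+1,a}}{Y_{j,a}U_{j,a}}\ \ge\ 1+\ln Y_{j+1,a}-\ln Y_{j,a}-\ln U_{j,a}. \tag{11}$$

Put $s_j^2=|X_j|/(9A)$. If $s_j\le\theta$, then every $U_{j,a}$ equals one. Otherwise, by (9),

$$\sum_a\ln U_{j,a}=\int_\theta^{s_j}|\{a:b_{j,a}\le s\}|\,\frac{2\,ds}s\le As_j^2=\frac{|X_j|}9.$$

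Define the potential $\Lambda_j=\sum_a\ln Y_{j,a}\ge0$. Summing (11) over $a\in X_{j+1}$ gives

$$1152\,LA\,e_{j+1}\ge|X_{j+1}|-|X_j|/9+\Lambda_{j+1}-\Lambda_j.$$

Since $X_0=\emptyset$ and $\Lambda_0=0$, summing over $j$ yields

$$\sum_{j=1}^{2L}|X_j|\le1296\,LA\eta\mathcal E=1296\,Lk\,\mathcal E/\theta\le Lk/8. \tag{12}$$

*Step 3: the scores $v_i$.* Each pair $(j,a)\in\mathcal P_i$ has $P_W(g^{j-1})_a\ge1/(4Li)$. Hence

$$\frac1{|\mathcal P_i|}\sum_{(j,a)\in\mathcal P_i}(g^j_a-\mu_a)^2\le4\eta\mathcal E\le2\theta\mathcal E. \tag{13}$$

In particular, at most a quarter of the pairs have $|g^j_a-\mu_a|>\theta$. Therefore $v_i\le\mu^*+\theta$ for all $i$.

By (8), $k\le i_{\max}$. Fix $j\ge L$, so that $b_{j,a}=\max\{\Delta_a,\theta\}$. At least $k-|X_j|$ arms have $g^j_a\ge\mu^*-3\theta/2$. So at least that many of the top $k$ arms of $g^j$ do. Any such arm outside $X_j$ has gap at most $3\theta$. Thus at least $k-2|X_j|$ of the top $k$ arms have gap at most $3\theta$.

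By (12), at least three quarters of the pairs in $\mathcal P_k$ have gap at most $3\theta$. So at least half have score at least $\mu^*-4\theta$. We conclude that

$$v_k\ge\mu^*-4\theta\ge\max_iv_i-5\theta,\qquad v_{\hat\imath}\ge v_k-10\eta\ge\mu^*-9\theta. \tag{14}$$

*Step 4: regret.* Suppose $(j,a)\in\mathcal S_{\hat\imath}$ and $\Delta_a>18\theta$. By (14), $g^j_a-\mu_a\ge\Delta_a/2$, so $\Delta_a\le(g^j_a-\mu_a)^2/(4\theta)$. By (13), these pairs contribute at most $\mathcal E$ to the regret of $q$.

The other pairs contribute at most $18\theta$. This finishes the proof if $\theta>2\eta$.

If $\theta=2\eta$, then (14) gives $\hat\imath\ge k$. Each arm appears in at most $L$ pairs, so $q_a\le2/k$ for all $a$. By (9), $M(36\eta)\le648k$. The other pairs therefore contribute at most

$$\frac2k\sum_{a:\Delta_a\le36\eta}\Delta_a\le1296\,\bar\Delta_{36\eta}(\mu).\qquad∎$$

### B.4 Bounding $l_m$

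Let $l_m$ be the value of $l$ after epoch $m$, with $l_0=0$. Note that $l$ never decreases.

**Lemma 6.** *On $\mathcal W$, every epoch satisfies*

$$R^*-l_m\le C\min\big\{\sqrt{KB}+\rho,\ \ \Phi(LB)+LQ\rho\big\}.$$

*Proof.* The first bound is trivial if $\rho>1$. Otherwise take the smallest stage width $W\ge\max\{\rho,\sqrt{KB}\}$. Lemmas 2 and 4 give

$$R^*-l_m\le187W\le374\max\{\rho,\sqrt{KB}\}.$$

The second bound is trivial if $Q\rho>1$, so assume $Q\rho\le1$. It suffices to show, for every $\sigma>0$, that

$$R^*-l_m\le C\big(\Psi(\sigma)+LB/\sigma+LQ\rho\big). \tag{15}$$

Suppose $\sigma\ge1$. The first stage is wide, its windows contain all arms, and it has $\eta=2$. Its candidate thus has $\hat\imath=K$ and $q_a\le2/K$. Its regret is at most twice the expected average gap, hence at most $2\Psi(\sigma)$. Lemma 2 gives (15).

Suppose $\sigma<1$. Let $W$ be the largest of $4K,2K,K,\dots$ with $18W/K\le\sigma$. Then $W>K\sigma/36$, so $KB/W\le36B/\sigma$. There are three cases.

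- If $W<\sqrt{KB}$, then $\sqrt{KB}\le KB/W\le36B/\sigma$, and the first bound implies (15).
- If $\sqrt{KB}\le W<Q\rho$, the first bound again implies (15).
- Otherwise $W$ is the width of a wide stage that completes its steps.

In the last case, let $z$ be as at the start of that stage, and put

$$\mathcal E(x)=z(x)+\frac{2K}W\sum_{j=1}^{2L}e_j(x).$$

During the stage, the updated values of $z(x)$ never exceed $8\mathcal E(x)$. By Lemma 4, the hypotheses of Lemma 5 hold at every context. Also $\mathbb E_x\mathcal E(x)\le(40+4L)u(W)$ by (6), and $36\eta\le\sigma$. Hence

$$\operatorname{Reg}(q)\le C\big(\Psi(\sigma)+L\,u(W)\big)\le C\big(\Psi(\sigma)+LB/\sigma+LQ\rho\big).$$

Lemma 2, applied to Trial$(q,Q\rho)$, gives (15). ∎

### B.5 Proof of Theorem 1

Work on $\mathcal W$. We first bound the length of an epoch. A trial with parameter $W\ge Q\rho$ has $N\le1+n/Q^2$. Any other trial has $N\le1+n\rho^2/W^2$, and the widths of these trials form a geometric sequence bounded below by $\rho$. By (5), epoch $m$ lasts at most $Cn_m$ rounds.

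Next we bound the shortfall relative to $l$. Over any initial segment of a trial, the sum of $l-r_t(a_t)$ is at most

$$\min\{N,\ 200NW+1\}\le201+200\,n\rho\max\{\rho/W,\ 1/Q\}.$$

Over all trials of an epoch, these bounds total at most $201Q+600n\rho\le Cn\rho$. By Lemma 2 and item 2 of $\mathcal W$, line 3 adds at most $n\rho$.

Let round $T$ lie in epoch $\bar m$. Let $t_m\le Cn_m$ be the number of rounds up to $T$ in epoch $m$. By Hoeffding's inequality, with probability at least $1-\delta/2$,

$$\sum_{t\le T}r_t(\pi^*(x_t))\le TR^*+\sqrt{T\ln(2/\delta)}.$$

On both events,

$$R_T\le\sum_{m\le\bar m}t_m(R^*-l_{m-1})+C\sum_{m\le\bar m}n_m\rho_m+\sqrt{T\ln(2/\delta)}. \tag{16}$$

Each completed epoch lasts at least $n_m$ rounds, so $n_{\bar m}\le T$ and $\bar m\le\log_2(2T)$. By (3),

$$\sum_{m\le\bar m}n_m\rho_m\le\sqrt{KT\xi_T}\sum_{m\le\bar m}\sqrt{n_m}\le4T\sqrt{K\xi_T}.$$

Condition (3) also bounds the last term of (16), and the contribution of epoch 1, by $CT\sqrt{K\xi_T}$. For $m\ge2$, insert Lemma 6 for epoch $m-1$ into (16). The theorem follows from $\sum_mt_m=T$, $t_m\le Cn_{m-1}$ and $Q_m\le CL\log_2(2T)$. ∎

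### B.6 Proof of Theorem 3

An epoch has at most $m+1\le Q$ extra trials, each with parameter at least $Q\rho$. So (16) and Theorem 1 continue to hold, with larger constants.

The uniform trial cannot abort, since its threshold is $200N$. By (6),

$$\mathbb E_x\|\tilde f(x)-f^*(x)\|_2^2\le KB+Q\rho.$$

At a given context, write $g=\tilde f(x)$ and $q=q_\lambda(\cdot|x)$. Let $a$ be an optimal arm, with indicator vector $\mathbf 1_a$. First-order optimality of $q$ and Young's inequality give

$$\langle\mathbf 1_a-q,g\rangle\le2\lambda(q_a-\|q\|_2^2),\qquad\langle\mathbf 1_a-q,\mu-g\rangle\le\lambda(1-2q_a+\|q\|_2^2)+\frac{\|\mu-g\|_2^2}{4\lambda}.$$

Adding these and using $\|q\|_2^2\ge1/K$, we obtain

$$\operatorname{Reg}(q_\lambda)\le\lambda\Big(1-\frac1K\Big)+\frac{KB+Q\rho}{4\lambda}.$$

The minimum of the right side over $\lambda>0$ is at most $\sqrt{(K-1)B}+\sqrt{Q\rho}$. If the minimizer exceeds one, so does the minimum, and it trivially bounds $R^*-l_m$. Otherwise, rounding the minimizer up to the grid costs at most $1/m$. By Lemma 2,

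$$R^*-l_m\le\sqrt{(K-1)B}+1/m+3\sqrt{Q_m\rho_m}.$$

This also holds trivially when $Q_m\rho_m>1$. The hypothesis on $\xi_T$, at $T=n_m$, gives $Q_m\rho_m\to0$. Substituting into (16) proves the theorem. ∎

## C Proof for lower bound

The first lemma turns a one-round decision problem into a family of bandit instances.

**Lemma 7.** *Let $V$ be a random element, and let $U$ be independent of $V$ and uniform on $[0,1)$. Let $g=g(V)$ and $\tilde\mu=F(V,U)$ take values in $[0,1]^K$. Suppose*

$$\mathbb E\max_a\mathbb E\big[(\tilde\mu_a-g_a)^2\mid V\big]\le B,\qquad\mathbb E\min_a\mathbb E\big[\max_b\tilde\mu_b-\tilde\mu_a\mid V\big]\ge r.$$

*Then the loss $r$ is unavoidable for $(\nu,B)$, where $\nu$ is the law of $\tilde\mu$ after sorting.*

*Proof.* A context is a triple $(V,I,S)$ of independent components. Here $I$ is uniform on $\{1,\dots,T^2\}$ and $S$ is uniform on $[0,1)$. The only model in $\mathcal F$ is $g(V)$. For $\omega\in[0,1)^{T^2}$, instance $\omega$ has the noiseless rewards

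$$f^*(V,I,S)=F\big(V,\ (S+\omega_I)\bmod1\big).$$

For every $\omega$, the pair $(V,f^*)$ has the law of $(V,\tilde\mu)$. Kernels in $\mathcal K(\mathcal F)$ depend only on $V$, so (1) is at most $B$.

Now draw $\omega$ uniformly. With probability at least $1-1/T$, independently of $V_t$, the index $I_t$ has not appeared before. In that case $(S_t+\omega_{I_t})\bmod1$ is uniform and independent of everything available to the learner. The expected regret of such a round is at least $r$, and other rounds have nonnegative regret. So the average of $\mathbb ER_T$ over $\omega$ is at least $r(T-1)$. ∎

The next lemma conceals good arms while leaving the sorted means exactly unchanged.

**Lemma 8.** *For every $\mu\in[0,1]^K$ and $\eta>0$, there are $g\in[0,1]^K$ and a random rearrangement $\tilde\mu$ of $\mu$ such that, for every position $a$,*

$$\mathbb E[\mu^*-\tilde\mu_a]\ge\psi_\eta(\mu)/2,\qquad\mathbb E(\tilde\mu_a-g_a)^2\le18\eta\,\psi_\eta(\mu).$$

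*Proof.* Positions not mentioned below stay fixed and have $g_a=\mu_a$.

Suppose first that $\psi_\eta=\bar\Delta_\eta$. Permute the arms with gap at most $\eta$ uniformly at random, and set $g_a=\mu^*$ at their positions. Each such position has expected gap $\bar\Delta_\eta$ and mean squared error at most $\eta\bar\Delta_\eta$. Every other position has gap greater than $\eta\ge\bar\Delta_\eta$.

Otherwise $\psi_\eta=\Delta_{(k+1)}>0$ for some $\eta$-cheap pair $(k,i)$. Put $s=\Delta_{(i)}$ and $b=\lfloor i/k\rfloor-1$. Then $b\ge1$ and $b\ge i/(3k)$. Call the best $k$ arms *leaders*. Give each leader its own $b$ companions from the arms of ranks $k+1,\dots,i$. We treat each group separately.

Let $u_1\le\dots\le u_b\le s$ be the gaps of the companions. Choose the index $t$ to maximize $u_t-2st/b$. Comparing with index 1 gives $t-1\le b/2$. Comparing with any $j\ge t$ gives $u_j-u_t\le2s(j-t)/b$.

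Call the leader's position slot 1. Call the positions of companions $t,\dots,b$ slots $2,\dots,w$, and denote their gaps by $y_2\le\dots\le y_w$. Then

$$\max\{2,b/2\}\le w\le b+1,\qquad y_j-y_2\le2s(j-2)/b.$$

Put $y_1=y_2$, and let $g$ equal $\mu^*-y_j$ at slot $j$.

We rearrange by reservoir sampling. For $j=2,\dots,w$ in order, swap the leader with the occupant of slot $j$ with probability $1/j$. After move $j$, the leader is uniform on the first $j$ slots. At the end, the occupant of slot $j$ is therefore:

- the leader, with probability $1/w$;
- the original occupant of a slot $j'>j$, with probability $1/(j'(j'-1))$;
- its own original companion, in the remaining case, which has positive probability only for $j\ge2$.

The mean squared error at slot $j$ is thus at most

$$\frac{s^2}w+\sum_{j'=j+1}^w\frac{4s^2(j'-2)^2}{b^2j'(j'-1)}\le\frac{6s^2}b\le\frac{18ks^2}i\le18\eta\Delta_{(k+1)}.$$

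Each position holds a leader with probability at most $1/2$. Otherwise its gap is at least $\Delta_{(k+1)}$. ∎

*Proof of Theorem 2.* **(a)** If $\Psi\equiv0$, then $\Phi(B)=0$, and Lemma 7 applies with $g=\tilde\mu=V\sim\nu$ and $r=0$. Otherwise let $\eta$ be the smallest integer power of two with $\eta\Psi(\eta)\ge B$. It exists because $\Psi$ is nondecreasing and bounded. By minimality,

$$\Phi(B)\le\Psi(\eta/2)+2B/\eta\le4B/\eta.$$

Let $V$ consist of $\mu\sim\nu$ and an independent coin with success probability $B/(18\eta\Psi(\eta))$. On success, generate $g$ and $\tilde\mu$ by Lemma 8, using $U$ to draw the permutation. On failure, set $g=\tilde\mu=\mu$. Lemma 7 applies with

$$r=\frac B{18\eta\Psi(\eta)}\cdot\frac{\Psi(\eta)}2=\frac B{36\eta}\ge\frac{\Phi(B)}{144}.$$

**(b)** Let $V$ be constant, $H=\sum_{a\le K}1/a$, and $g_a=1-\sqrt{a/K}$. Obtain $\tilde\mu$ from $g$ by raising one coordinate to 1, choosing coordinate $a$ with probability $1/(aH)$. Every coordinate has mean squared error $B=1/(HK)$. Since $H\ge3/2$, every coordinate has expected gap at least $1/(3\sqrt K)$. By Lemma 7, this loss is unavoidable.

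The sorted gaps always satisfy $\sqrt{(i-1)/K}\le\Delta_{(i)}\le\sqrt{i/K}$. An $\eta$-cheap pair therefore needs $k/(2K)\le\eta\sqrt{2k/K}$, which forces $\eta\ge1/\sqrt{8K}$. Also, every positive gap is at least $1/\sqrt K$. So $\Psi(1/(3\sqrt K))=0$, and

$$\Phi(B)\le\frac3{H\sqrt K}.$$

The unavoidable loss is thus at least $H\Phi(B)/9\ge(\ln K)\Phi(B)/9$. Finally, $\Phi(B)>0$ because $B>0$ and $\Psi\not\equiv0$.

**(c)** Let $V$ be constant and $\gamma=K\sqrt{B/(K-1)}\le1$. Let $\tilde\mu$ equal $\gamma$ at one uniformly random coordinate and zero elsewhere. Put $g_a=\gamma/K$. Every coordinate has mean squared error $B$ and expected gap $\gamma(1-1/K)=\sqrt{(K-1)B}$. Apply Lemma 7. ∎

## D Detailed introduction examples

We prove Corollary 1. The two examples of the introduction are part (a) with $s=1$ and $\Delta=1/2$, and part (c) with $\beta=1$. Since $\Phi(0)=0$, assume $B>0$.

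Suppose at least $s$ arms are optimal. An $\eta$-cheap pair with $\Delta_{(k+1)}>0$ has $k\ge s$, so (2) gives $\Delta_{(k+1)}\le K\eta/s$. Also, $\bar\Delta_\eta$ is at most the largest gap not exceeding $\eta$. Hence

$$\psi_\eta(\mu)\le\max\{\Delta_a:\Delta_a\le K\eta/s\}. \tag{17}$$

**(a)** By (17), $\Psi(\eta)=0$ for $\eta<s\Delta/K$. Let $\eta$ increase to $s\Delta/K$.

**(b)** By (17) with $s=1$, $\Psi(u/K)\le u(u/\Delta)^\alpha$. Therefore $\Phi(B)\le u(u/\Delta)^\alpha+KB/u$ for all $u>0$. Choose $u^{2+\alpha}=KB\Delta^\alpha$.

**(c)** Here $k=K\Delta_{(k+1)}^\beta$, and $i\le2K\Delta_{(i)}^\beta$ for $i\ge2$. An $\eta$-cheap pair thus satisfies

$$\Delta_{(k+1)}^{\beta-1}\,\Delta_{(i)}^{2-\beta}\le2\eta.$$

Put $b=\max\{2,\beta\}$. Use $\Delta_{(i)}\ge\Delta_{(k+1)}$ if $\beta\le2$, and $\Delta_{(i)}\le1$ if $\beta>2$. In both cases $\Delta_{(k+1)}^{b-1}\le2\eta$.

For $\eta=B^{(b-1)/b}$, this gives $h_\eta\le2B^{1/b}$. Moreover $\bar\Delta_\eta\le\eta\le B^{1/b}$ and $B/\eta=B^{1/b}$. Hence $\Phi(B)\le3B^{1/b}$. ∎
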